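\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\argmax}{arg\,max}
\DeclareMathOperator{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title[Geometric convergence of partial minimization]
{A one-variable proof of the geometric convergence of partial minimization}
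\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in\mathrm{C}^2(\R^n)$ have a positive definite Hessian and a minimum
point. Friedland proved that greedy partial minimization of $f$ converges
geometrically, at a rate governed in each step by the Hessian on the current
sublevel set. We derive his theorem, with the same hypotheses and constants,
by integrating the identity $((g')^2)'=2g'g''$ along two straight lines. This
one computation replaces both quadratic estimates of the usual proof, and no
argument is needed to keep a gradient step inside the sublevel set. It also
gives a sharper one-step inequality, and the geometric convergence of Sinkhorn
scaling for every scalable nonnegative tensor.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Let $f\in\mathrm{C}^2(\R^n)$ be a function whose Hessian $H(f)$ is positive
definite everywhere, and which attains its minimum $t^\star$ at a point
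$\x^\star$. Split the variables into $d\ge2$ groups, and let
$\R^n=\U_1\oplus\cdots\oplus\U_d$ be the corresponding orthogonal
decomposition. Write $[d]=\{1,\ldots,d\}$, and let $\nabla_jf(\x)$ be the
component of $\nabla f(\x)$ in $\U_j$. Friedland \cite{Fri19} studies the
following iteration, also known as exact block coordinate descent with the
Gauss--Southwell rule.

\medskip
\noindent\qquad\textbf{Algorithm}
\begin{itemize}
\item[] Start from any $\x_0\in\R^n$. For $k=0,1,2,\ldots$ take
\item[] $\quad j_k\in\argmax\{\|\nabla_lf(\x_k)\|,\ l\in[d]\}$,
\item[] $\quad \x_{k+1}=\argmin\{f(\x),\ \x\in\x_k+\U_{j_k}\}$.
\end{itemize}
\medskip

For $t\ge t^\star$ let $V(t)=\{\x\in\R^n,\ f(\x)\le t\}$. Let $\alpha(t)$ and
$\beta(t)$ be the least and the greatest eigenvalue of $H(f)$ on $V(t)$, and
put $\kappa(t)=\beta(t)/\alpha(t)$ and $t_k=f(\x_k)$. The convergence theorem
\cite[Theorem 2.4]{Fri19} says that the error $t_k-t^\star$ contracts by the
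factor $1-\frac1{d\kappa(t_0)}$ in the first step, and by
$1-\frac1{(d-1)\kappa(t_k)}$ in each later step. It is applied in
\cite{Fri19} to the scaling algorithm of Sinkhorn \cite{Sin64} and to its
tensor version. Our purpose is to give a simpler proof of this theorem.

The shortest earlier argument that we know is the standard one for steepest
descent \cite[\S\S9.3--9.4]{BV04}. It is given for single coordinates in
\cite[\S3]{NSLFK15} and \cite[\S3.2]{KNS16}, and for blocks in
\cite[\S3]{NLS17}; see also \cite[Exercises 11.2, 11.3]{Che26}. Besides
comparing $\|\nabla f\|$ with $\|\nabla_{j_k}f\|$, it needs three steps to
reach Friedland's statement.
\begin{enumerate}
\item[(a)] Bound $f$ from below by a quadratic and minimize that quadratic.
This gives the inequality $2\alpha(f-t^\star)\le\|\nabla f\|^2$ of Polyak
\cite{Pol63}.
\item[(b)] Bound $f$ from above by another quadratic, and evaluate it at the
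trial point $\x_k-\beta^{-1}\nabla_{j_k}f(\x_k)$. This shows that $f$
decreases enough.
\item[(c)] Prove that the trial point lies in $V(t_k)$, so that (b) may be
used with $\beta=\beta(t_k)$.
\end{enumerate}
Step (c) cannot be read off from (b), since (b) depends on it. The papers
\cite{NSLFK15,KNS16,NLS17} assume global Lipschitz constants, which the
exponential sums of tensor scaling do not have. Friedland proves (c) by
contradiction \cite[Lemma 2.2]{Fri19}. A circularity of the same kind is
discussed in \cite[\S1]{LQTRJ23}.

We use no trial point. Restrict $f$ to a line, and call the restriction $g$,
with the origin placed at its minimum point. Then
\begin{equation}\label{ident}
g'(r)^2=2\int_0^r g''(s)\,g'(s)\,ds,\qquad g(r)-g(0)=\int_0^r g'(s)\,ds.
\end{equation}
Thus the squared slope is twice the height $g(r)-g(0)$ times an average of
$g''$. The average involves only points lower than $g(r)$, so (c) does not
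arise. On the line from $\x_k$ to $\x^\star$ we get the conclusion of (a). On
the line in the direction $\nabla_{j_k}f(\x_k)$ we get the conclusion of (b).

The ingredients are classical. The first formula in \eqref{ident} is the
energy integral of mechanics. Differentiating the squared gradient along the
gradient flow, rather than along a line, is the method of Bakry and \'Emery
\cite{BE85}; see \cite[\S2]{Gen20} for the finite-dimensional case. The upper
bound on the slope is a form of Glaeser's inequality, see \cite{CP11}. The
comparison of $\|\nabla f\|$ with $\|\nabla_{j_k}f\|$ is taken unchanged from
\cite{Fri19}; compare \cite[\S\S3.2, 5.1]{NSLFK15}. Our contribution is the
use of \eqref{ident} in place of all of (a), (b) and (c), which we have not
seen elsewhere.

The paper is arranged as follows. Section \ref{sec:conv} contains the whole
proof of the convergence theorem. The other two sections recover its
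application: Section \ref{sec:scal} writes tensor scaling as a minimization
problem, and Section \ref{sec:alg} proves that the scaling algorithms converge
geometrically. None of the proofs depends on a result from the references.

\section{The convergence of partial minimization}\label{sec:conv}
The minimum point $\x^\star$ is unique by strict convexity, so the minimum
$\delta$ of $f-t^\star$ on the unit sphere about $\x^\star$ is positive. By
convexity $f(\x)-t^\star\ge\delta\|\x-\x^\star\|$ outside this sphere. Hence
each $V(t)$ is compact, $0<\alpha(t)\le\beta(t)<\infty$, and $f$ has a unique
minimum point on every affine subspace.

\begin{lemma}\label{linelem}
Let $\x\in\R^n$, let $\bu$ be a unit vector, and let $\y$ minimize $f$ on the
line $\x+\R\bu$. Put $t=f(\x)$ and $h=f(\x)-f(\y)$. Then
\begin{gather}
2\alpha(t)h\le(\bu^\top\nabla f(\x))^2\le2\beta(t)h,\label{slope}\\
\alpha(t)\|\x-\y\|^2\le 2h.\label{dist}
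\end{gather}
\end{lemma}
\begin{proof}
Choose the sign of $\bu$ so that $\x=\y+r\bu$ with $r\ge0$, and let
$g(s)=f(\y+s\bu)$. Since $g'(0)=0$ and $g''>0$, on $[0,r]$ we have $g'\ge0$,
hence $g\le t$, hence $\alpha(t)\le g''\le\beta(t)$. Now \eqref{slope} follows
from $g'(r)^2=2\int_0^rg''g'$ and $h=\int_0^rg'$. Inserting
$g'(s)\ge\alpha(t)s$ in the last integral gives \eqref{dist}.
\end{proof}

The next statement is \cite[Theorem 2.4]{Fri19}. To shorten it, put
\[
d_0=d,\qquad d_k=d-1\ \ (k\ge1),\qquad
\rho_k=\prod_{i=0}^{k-1}\Big(1-\frac1{d_i\kappa(t_i)}\Big).
\]

\begin{theorem}\label{mainthm}
Let $f\in\mathrm{C}^2(\R^n)$ have a positive definite Hessian everywhere and a
minimum point $\x^\star$. Every sequence $\x_0,\x_1,\ldots$ produced by the
algorithm has the following properties.
\begin{enumerate}
\item If $\x_k\ne\x^\star$ then $t_{k+1}<t_k$.
\item The sequences $t_k$, $\beta(t_k)$, $-\alpha(t_k)$, $\kappa(t_k)$ are
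nonincreasing, with limits $t^\star$, $\beta(t^\star)$, $-\alpha(t^\star)$,
$\kappa(t^\star)$.
\item For every $k\ge1$,
\begin{align}
t_k-t^\star&\le(t_0-t^\star)\rho_k
\le\frac{\|\nabla f(\x_0)\|^2}{2\alpha(t_0)}\,\rho_k\label{values}\\
&\le\frac{\|\nabla f(\x_0)\|^2}{2\alpha(t_0)}
\Big(1-\frac1{d\kappa(t_0)}\Big)\Big(1-\frac1{(d-1)\kappa(t_0)}\Big)^{k-1},
\notag\\
\|\x_k-\x^\star\|^2&\le
\frac{\|\nabla f(\x_0)\|^2}{\alpha(t_k)\alpha(t_0)}\,\rho_k.\label{points}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
We claim that for every $k\ge0$
\begin{equation}\label{chain}
\begin{split}
2\alpha(t_k)(t_k-t^\star)&\le\|\nabla f(\x_k)\|^2\\
&\le d_k\|\nabla_{j_k}f(\x_k)\|^2\le2d_k\beta(t_k)(t_k-t_{k+1}).
\end{split}
\end{equation}
All terms vanish if $\x_k=\x^\star$, so let $\x_k\ne\x^\star$. The first
inequality follows from \eqref{slope} on the line through $\x_k$ and
$\x^\star$. The second holds because at most $d_k$ of the components
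$\nabla_lf(\x_k)$ are nonzero: for $k\ge1$ the preceding step made
$\nabla_{j_{k-1}}f(\x_k)=\0$. The third follows from \eqref{slope} on the line
through $\x_k$ in the direction $\nabla_{j_k}f(\x_k)$. That line lies in
$\x_k+\U_{j_k}$, so it has $h\le t_k-t_{k+1}$.

The two ends of \eqref{chain} give (1) and
\begin{equation}\label{step}
t_{k+1}-t^\star\le\Big(1-\frac1{d_k\kappa(t_k)}\Big)(t_k-t^\star),
\end{equation}
with a factor in $[0,1)$. The sets $V(t_k)$ are therefore nested, which gives
the monotonicity in (2). The three inequalities in \eqref{values} follow, in
order, from \eqref{step}, from \eqref{chain} with $k=0$, and from
$\kappa(t_i)\le\kappa(t_0)$. In particular $t_k\to t^\star$.

Finally, if $\z\in V(t_k)$ then $\alpha(f(\z))\ge\alpha(t_k)$, so \eqref{dist}
on a line through $\z$ and $\x^\star$ gives
\[
\|\z-\x^\star\|^2\le2(t_k-t^\star)/\alpha(t_k).
\]
For $\z=\x_k$, this and \eqref{values} yield \eqref{points}. As
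$\alpha(t_k)\ge\alpha(t_0)$, it also shows that $V(t_k)$ shrinks to
$\x^\star$. The continuity of $H(f)$ now gives the remaining limits in (2).
\end{proof}

\begin{remark}
The same proof gives more than \eqref{step}. In Lemma \ref{linelem} keep the
pointwise bounds $\alpha(g(s))\le g''(s)\le\beta(g(s))$ and substitute
$\tau=g(s)$. Then $\alpha(t)h$ and $\beta(t)h$ in \eqref{slope} are replaced
by the integrals of the monotone functions $\alpha$ and $\beta$ over
$[f(\y),f(\x)]$. The two ends of \eqref{chain} become
\[
\int_{t^\star}^{t_k}\alpha(\tau)\,d\tau\le
d_k\int_{t_{k+1}}^{t_k}\beta(\tau)\,d\tau.
\]
For example, let $f(\x)=\sum_i\log\cosh((Q\x)_i)$ with $Q$ orthogonal. Then
$t^\star=0$, $\alpha(t)=e^{-2t}$ and $\beta(t)=1$. The decrease guaranteed by
\eqref{step} is $t_ke^{-2t_k}/d_k$, while the integral form guarantees
$(1-e^{-2t_k})/(2d_k)$.
\end{remark}

\begin{remark}
At one place the introduction of \cite{Fri19} quotes the contraction factor
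with $\sqrt{d-1}$ instead of $d-1$. The theorem proved there has $d-1$, and
for $d\ge3$ the square root cannot be used in \eqref{step}. Indeed, for
$f(\x)=\|\x\|^2$, $d=n$ and $\x_0=(1,\ldots,1)^\top$ we have $\kappa=1$ and
$t_k=d-k$ for $k\le d$, so \eqref{step} is an equality for $k=0,1$.
\end{remark}

\section{Tensor scaling as a minimization problem}\label{sec:scal}
Let $\cB=[b_i]\in\R^{m_1\times\cdots\times m_d}$ be a nonnegative tensor,
where $i=(i_1,\ldots,i_d)$ and all $m_j\ge2$. Let $S=\{i,\ b_i>0\}$ be its
support. For $\x=(\x^1,\ldots,\x^d)$ with $\x^j\in\R^{m_j}$ put
\[
\ell_i(\x)=x^1_{i_1}+\cdots+x^d_{i_d},\qquad
\cB(\x)=[b_ie^{\ell_i(\x)}].
\]
Let $\sigma_j(\x)\in\R^{m_j}$ be the $j$-th slice sum of $\cB(\x)$, that is,
its sum over all indices except $i_j$. Given positive vectors
$\s_j\in\R^{m_j}$ with a common coordinate sum, which we normalize to $1$, one
seeks $\x$ with $\sigma_j(\x)=\s_j$ for all $j\in[d]$. A solution can exist
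only if some nonnegative tensor $\cC=[c_i]$ has support $S$ and slice sums
$\s_1,\ldots,\s_d$. We assume from now on that there is such a $\cC$. In
particular, every $\sigma_j(\x)$ is a positive vector.

Let $\U_j$ consist of the $\x$ with $\s_j^\top\x^j=0$ and $\x^l=\0$ for
$l\ne j$. On $\U=\U_1\oplus\cdots\oplus\U_d$ define
\[
F(\x)=\sum_{i\in S}b_ie^{\ell_i(\x)}.
\]
Let $\E$ be the orthogonal complement in $\U$ of
$\{\x\in\U,\ \ell_i(\x)=0\text{ for all }i\in S\}$. Let $P:\U\to\E$ be the
orthogonal projection, and let $f$ be the restriction of $F$ to $\E$. Then
$\cB(\x)=\cB(P\x)$ for $\x\in\U$, and $F=f\circ P$.

The next lemma is known, and we include a proof for the reader's convenience.
The existence of the scaling is due to Menon \cite{Men68} for matrices and to
Bapat--Raghavan \cite{BR89} and Franklin--Lorenz \cite{FL89} for tensors. The
formulation through $f$ is Friedland's \cite{Fri11,Fri19}.

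\begin{lemma}\label{scallem}
Under the above assumption the following hold.
\begin{enumerate}
\item The function $f$ has a positive definite Hessian on $\E$, and attains
its minimum $t^\star$ at a point $\x^\star$.
\item A point $\x\in\U$ minimizes $F$ on $\x+\U_j$ if and only if
$\sigma_j(\x)=F(\x)\s_j$. In particular, $\cB(\x^\star)/t^\star$ is a scaling
of $\cB$ with slice sums $\s_1,\ldots,\s_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\bu\in\E\setminus\{\0\}$. The numbers $\ell_i(\bu)$, $i\in S$, are
not all zero, so
$\bu^\top H(f)(\x)\bu=\sum_{i\in S}b_ie^{\ell_i(\x)}\ell_i(\bu)^2>0$. Moreover
\[
\sum_{i\in S}c_i\ell_i(\bu)=\sum_{j=1}^d\s_j^\top\bu^j=0,
\]
so one of these numbers is positive. By compactness of the unit sphere there
is $\varepsilon>0$ with $\max_{i\in S}\ell_i(\bu)\ge\varepsilon\|\bu\|$ on
$\E$. Hence $f(\bu)\to\infty$ as $\|\bu\|\to\infty$, and $f$ has a minimum.

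\noindent
(2) The derivative of the convex function $F$ at $\x$ in a direction
$\bu\in\U_j$ is $\sigma_j(\x)^\top\bu^j$. It vanishes for all such $\bu$
exactly when $\sigma_j(\x)$ is a multiple of $\s_j$. Summing the coordinates
shows that the multiplier is $F(\x)$. The last claim holds because $\x^\star$
minimizes $F=f\circ P$ on all of $\U$.
\end{proof}

By (2), the unique minimum point of $F$ on $\x+\U_j$ is reached by adding
$\bw-(\s_j^\top\bw)\1$ to $\x^j$, where $\bw=\log\s_j-\log\sigma_j(\x)$
coordinatewise and $\1=(1,\ldots,1)^\top$. Up to a scalar factor, this is the
Sinkhorn scaling of $\cB(\x)$ in the $j$-th mode.

\section{The convergence of the scaling algorithms}\label{sec:alg}
Start from $\z_0\in\U$, and let $\z_{k+1}$ minimize $F$ on $\z_k+\U_{j_k}$. To
choose $j_k$, let $\bp\in\U$ be the gradient of $F$ at $\z_k$. Let $\bp_l$ and
$\bq_l$ be its orthogonal projections on $\U_l$ and on $\W_l=P\U_l$. We allow
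either of the rules
\begin{equation}\label{rules}
j_k\in\argmax\{\|\bp_l\|,\ l\in[d]\},\qquad
j_k\in\argmax\{\|\bq_l\|,\ l\in[d]\}.
\end{equation}
The first is the algorithm of Section \ref{sec:intro} applied to $F$. Under
the second, the points $P\z_k$ are the iterates of the modified algorithm of
\cite[\S4]{Fri19}, which was introduced there for the case $\E\ne\U$. The same
bounds hold for both rules.

\begin{theorem}\label{scalthm}
Under either rule in \eqref{rules}, the points $\x_k=P\z_k$ satisfy
conclusions (1)--(3) of Theorem \ref{mainthm} for the function $f$ on $\E$.
Consequently $\cB(\z_k)/F(\z_k)$ converges geometrically to a scaling of $\cB$
with slice sums $\s_1,\ldots,\s_d$.
\end{theorem}
\begin{proof}
By Lemma \ref{scallem}, we may apply Lemma \ref{linelem} to $f$. Since
$F=f\circ P$, we have $\bp=\nabla f(\x_k)\in\E$, and $\x_{k+1}$ minimizes $f$
on $\x_k+\W_{j_k}$. As $P\bp_l\in\W_l$,
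\[
\|\bp_l\|^2=\bp^\top\bp_l=\bp^\top P\bp_l=\bq_l^\top P\bp_l
\le\|\bq_l\|\,\|\bp_l\|.
\]
Thus $\|\bp_l\|\le\|\bq_l\|$, and either rule gives
$\max_l\|\bp_l\|\le\|\bq_{j_k}\|$. For $k\ge1$ we have $\bp_{j_{k-1}}=\0$, so
$\|\bp\|^2\le d_k\|\bq_{j_k}\|^2$ for all $k\ge0$. Hence \eqref{chain} holds
with $\bq_{j_k}$ in place of $\nabla_{j_k}f(\x_k)$, the second line being
taken in the direction $\bq_{j_k}\in\W_{j_k}$. The rest of the proof of
Theorem \ref{mainthm} applies unchanged. The last claim follows because
$\cB(\z_k)/F(\z_k)=\cB(\x_k)/f(\x_k)$, and the smooth map
$\x\mapsto\cB(\x)/f(\x)$ is Lipschitz on the compact convex set $V(t_0)$.
\end{proof}

\end{document}
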